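# Variance Reduction in Sublinear Space: The Space–Time Trade-off of Cardinality-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced hard thresholding algorithms return a sparse model, but they keep at least one dense gradient in memory. In the q-memorization framework of Gu et al. (2020), the space cost lies between $n$ and $ln$ words for $l$ samples and $n$ features, and convergence is proved only down to an inherent error. In this paper, we determine how much space the problem needs. Let $k^*$ be the target sparsity, $\kappa$ the restricted condition number, and $\sigma$ the gap between the best $k^*$-sparse value and the unconstrained infimum.

**1)** We propose a sketched variance reduction algorithm (SkVR) that reaches the best $k^*$-sparse value up to any error $\varepsilon$ with $\widetilde O(\kappa k^*)$ features. For smooth convex components and every $M$ above the output size, it uses $\widetilde O(M)$ words and
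$$\widetilde O\Big(l+\sqrt{l\kappa}+\frac{l\kappa k^*(1+\sigma/\varepsilon)}{M}\Big)$$
gradients. Under restricted smoothness alone, the bound holds with $ln/M$ as its last term.

**2)** We prove that the last term is necessary for every randomized first-order algorithm. For $\kappa\le l$, this determines the trade-off up to logarithmic factors.

**Keywords:** Stochastic optimization, variance reduction, cardinality constraint, sketching, space lower bounds

## 1. Introduction

Large-scale learning problems often have far more features than the final model uses. For example, the Kdd2012 dataset used by Gu et al. (2020) has more than 54 million features. A sparse model for such data is small, and we would like to train it in comparably small space. Two techniques are relevant to this goal.

**Variance Reduction.** SVRG (Johnson and Zhang, 2013) and SAGA (Defazio et al., 2014) converge linearly by remembering old gradients. Hofmann et al. (2015) unified them as q-memorization. Gu et al. (2020) carried this framework to asynchronous hard thresholding and compared the space and time costs of its instances. Raj and Stich (2018) interpolated between the instances. All of these methods store a dense average gradient.

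**Sketching.** Linear sketches find the large entries of a sum of vectors in small space (Charikar et al., 2004). Tai et al. (2018) and Aghazadeh et al. (2018) used them to compress stochastic gradient methods. Steinhardt and Duchi (2015) proved memory–sample trade-offs for sparse linear regression with fresh samples. Mai et al. (2023) determined how many sketched rows sparse regression needs. For the objective $\|x-\xi\|^2$, our problem is sparse recovery, where the dependence $k^*\sigma/\varepsilon$ is known (Price and Woodruff, 2011).

To our knowledge, no earlier algorithm attains the variance reduced rate for general cardinality-constrained finite sums in sublinear space. We give such an algorithm and a matching lower bound. Table 1 compares it with representative methods.

**Table 1:** Algorithms for problem (1). Logarithmic factors are omitted, and $D\le n$ is defined in (2).

| Reference | Sparsity | Gradients | Space | Inherent error |
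|---|---|---|---|---|
| Jain et al. (2014) | $\kappa^2k^*$ | $l\kappa$ | $n$ | No |
| Li et al. (2016) | $\kappa^2k^*$ | $l+\kappa$ | $n$ | Yes |
| Gu et al. (2020) | relaxed | geometric rate | $n$ to $ln$ | Yes |
| Axiotis and Sviridenko (2022) | $\kappa k^*$ | $l\kappa$ | $n$ | No |
| Theorem 3 | $\kappa k^*$ | $l+\sqrt{l\kappa}+lD/M$ | any $M\ge\kappa k^*$ | No |

### 1.1 Optimization with Cardinality Constraint

Let $x^*$ solve
$$\min_{x\in\mathbb R^n}\ F(x)=\frac1l\sum_{i=1}^lf_i(x)\qquad\text{s.t.}\quad\|x\|_0\le k^*. \tag{1}$$
As usual, we relax the sparsity of the output. We seek $x$ with $\|x\|_0\le k$ and $\mathbb EF(x)\le F(x^*)+\varepsilon$.

Greedy selection achieves $k=O(\kappa k^*\log(1/\varepsilon))$ (Shalev-Shwartz et al., 2010), which is also our sparsity. Axiotis and Sviridenko (2022) removed this logarithm using dense gradients. Lin et al. (2026) studied the computational barrier to improving the linear dependence on $\kappa$.

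### 1.2 Contributions

1. We show that accelerated variance reduction needs no dense vector. With smooth components and $\sigma=0$, SkVR converges linearly in space proportional to its output, up to logarithms.
2. We show that a shortage of space has an *additive* cost. The search for useful features is shared among all epochs of a stage.
3. We prove a matching lower bound, including the factor $\kappa$. Thus a limit on space creates an error that no first-order algorithm can remove at a linear rate.

### 1.3 Outline

Section 2 presents the space-bounded framework. Section 3 gives SkVR and its convergence rate. Section 4 gives the lower bound. Section 5 contains the proofs, and Section 6 concludes.

### 1.4 Notations

- $x_A$ is the vector $x$ with its entries outside $A$ set to zero.
- $\|x\|_{(m)}$ is the Euclidean norm of the $m$ largest entries of $x$ in magnitude.
- $F_{\inf}=\inf_xF(x)$ and $\sigma=F(x^*)-F_{\inf}$.
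- $\Delta$ is a known upper bound on $F(0)-F_{\inf}$, and $0<\varepsilon<\Delta$.
- $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors, including powers of $\log n$.

## 2. Space-Bounded Variance Reduction Framework

In this section, we first define the algorithms under consideration, and then describe how to inspect a full gradient without storing it.

### 2.1 Space-Bounded Algorithms

We adapt the model of Woodworth and Srebro (2019) to finite sums.

**Definition 1** *An $S$-bit algorithm keeps a state of $S$ bits. In one* visit, *it chooses an index $i$ from its state, evaluates $f_i$ and $\nabla f_i$ at up to $\omega$ adaptively chosen points, and replaces its state. The output is computed from the final state. All rules may use fresh randomness, a read-only random string, and unlimited temporary space. Any clock is part of the state. A* pass *visits every component once.*

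The lower bound holds in this generous model. SkVR uses $\omega=2$. It needs no large temporary space if two gradients of $f_i$ can be scanned together coordinate by coordinate, as in generalized linear models.

### 2.2 Sketching the Full Gradient

We use two linear sketches of a fixed vector $a\in\mathbb R^n$. Each meets its guarantee with probability at least $1-\delta$.

- With $O(\log(1/\delta))$ words, one can estimate $\|a\|^2$ within a factor of two (Alon et al., 1999).
- With $O(M\log(n/\delta))$ words, CountSketch estimates all entries of $a$ within $\|a\|/\sqrt M$ (Charikar et al., 2004).

By linearity, either sketch of a coordinate-wise rescaling of $\nabla F(w)$ can be accumulated in one pass.

**Lemma 2** *Let $a$ be such a rescaling, $\zeta>0$ and $b\le M$. There is a procedure $\mathrm{Top}(a,b,\zeta)$ that uses $O(M\log(n/\delta))$ words, at most $O(n)$ passes, and at most $O(n)$ fresh sketches. If these sketches meet their guarantees, it returns the $b$ largest entries in magnitude of a vector $\widehat a$ with $\|\widehat a-a\|_\infty\le\zeta$, and it uses*
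$$O\Big(1+\frac{\|a\|^2\log n}{M\zeta^2}\Big)\ \text{passes}.$$

**Proof** Process intervals $I$ of coordinates depth first, starting with $\{1,\dots,n\}$. Compute a singleton exactly. For any other interval, estimate $\|a_I\|^2$. If the estimate is at most $M\zeta^2/2$, apply CountSketch to $a_I$. Otherwise bisect $I$. Throughout, keep only the $b$ largest estimates found so far.

A bisected interval has $\|a_I\|^2>M\zeta^2/4$. Hence at most $4\|a\|^2/(M\zeta^2)$ intervals are bisected at each depth. ■

## 3. Sketched Variance Reduction Algorithm

In this section, we first propose SkVR, and then state its convergence rate.

### 3.1 SkVR

Let $L$ and $\mu$ be the restricted smoothness and convexity constants of Section 3.2.1, and let $\kappa=L/\mu$. Let $R$ be the least power of two with $R\ge\max\{2,\sqrt{34\kappa/l}\}$. Set
$$m=\lceil2304\kappa k^*\rceil,\quad \theta=\frac1R,\quad\gamma=17L\theta,\quad b=\Big\lceil\frac{2m}R\Big\rceil,\quad N=Rl,$$
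$$Q=\lceil\log_{8/7}(\Delta/\varepsilon)\rceil,\qquad k=7mQ.$$

SkVR starts from zero and runs $Q$ stages, each from the output of the previous one. Stage $r=0,\dots,Q-1$ uses
$$\varepsilon_r=(7/8)^r\Delta,\qquad\lambda^2=\frac{L\varepsilon_r}{32m}.$$
A stage maintains a growing active set $A$ and repeats three operations.

1. **Search:** At each snapshot, rescale the full gradient at random and activate a few of its largest entries.
2. **Sample:** At each inner step, activate coordinates of the stochastic gradient difference with probability proportional to their squares.
3. **Update:** Take an accelerated step on $A$. The snapshot gradient is unknown on coordinates activated during the current epoch, so they pay an $\ell_1$ penalty until that epoch ends.

The underlying accelerated step is that of Allen-Zhu (2018), in the form of Zhou et al. (2018). The random rescaling follows priority and precision sampling (Duffield et al., 2007; Andoni et al., 2011).

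---

**Algorithm 1** One stage of SkVR

**Input:** $w_0$ and $\lambda$.

Set $z=w_0$ and $A=\operatorname{supp}(w_0)$. Draw $e^\circ$ uniformly from $\{0,\dots,R-1\}$.

For $e=0,\dots,R-1$, write $w=w_e$ and $g=\nabla F(w)$. The vector $g$ is never stored.

1. Obtain an estimate $\nu$ of $\|g\|^2$. Set $\lambda_e^2=\lambda^2+\nu/(32n)$ and $\zeta=\sqrt R\,\lambda_e$.
2. Draw a pairwise independent hash $h$ with values uniform on $\{1,\dots,R\}$. Define $a_j=g_j\sqrt{R/h(j)}$.
3. Call $\mathrm{Top}(a,b+1,\zeta)$. Let $J_e$ index the $b$ largest estimates. Let $\Lambda_e$ be $\zeta$ plus the magnitude of the next one.
4. Set $A\leftarrow A\cup J_e$ and $K=A$. Compute $g_K$ in one pass.
5. If $e=e^\circ$, obtain an index set $J$ from $\mathrm{Top}(g,m,\lambda_e)$. Compute and save $w'=w-g_J/L$.
6. Repeat the following $l$ times.
   - Set $x=\theta z+(1-\theta)w$. Draw $i$ uniformly and let $d=\nabla f_i(x)-\nabla f_i(w)$.
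   - Let $p_j=d_j^2/\|d\|_{(m)}^2$ on the $m$ largest entries of $d$, and $p_j=0$ elsewhere or if $d=0$.
   - Toss independent coins with head probabilities $\min\{1,mp_j/N\}$. Add $j$ to $A$ if its coin is among the first $3m$ heads of the stage.
   - Minimize over $z'$ supported in $A$ with $\|z'-w_0\|_\infty\le\sqrt{2\Delta/\mu}$:
   $$z^+=\arg\min_{z'}\ \langle d+g_K,z'\rangle+\Lambda_e\|z'_{A\setminus K}\|_1+\frac\gamma2\|z'-z\|^2.$$
   - Set $y=\theta z^++(1-\theta)w$ and $z\leftarrow z^+$.
7. Let $w_{e+1}$ be the average of these $l$ points $y$.

**Output:** whichever of $w_0,w_R,w'$ has the least value of $F$.

---

The minimization in step 6 is a coordinate-wise soft thresholding followed by clipping.

### 3.2 Convergence Analysis of SkVR

#### 3.2.1 Preliminaries

We impose the following conditions at the level $s=k+k^*$, and we assume $s\le n$. They are the RSS and RSC conditions of Gu et al. (2020), together with convexity of the components.

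**Assumption 1 (RSS)** *Each $f_i$ is convex and differentiable. Whenever $\|x-y\|_0\le s$,*
$$f_i(x)\le f_i(y)+\langle\nabla f_i(y),x-y\rangle+\tfrac L2\|x-y\|^2.$$

**Assumption 2 (RSC)** *Whenever $\|x-y\|_0\le s$,*
$$F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\tfrac\mu2\|x-y\|^2.$$

Let $\bar L$ be the unrestricted smoothness constant of the average $F$. Define
$$D=\min\Big\{n,\ \frac{\bar L}\mu\,k^*\Big(1+\frac\sigma\varepsilon\Big)\Big\}. \tag{2}$$
SkVR does not need to know $\bar L$, $\sigma$ or $D$.

#### 3.2.2 Convergence Analysis

**Theorem 3** *Under Assumptions 1 and 2, for every $M\ge k$, SkVR uses $O(M\log(n\Delta/\varepsilon))$ words and returns $x$ with*
$$\|x\|_0\le k,\qquad\mathbb EF(x)\le F(x^*)+\varepsilon.$$
*Its expected number of visits is*
$$O\Big(Q\Big(l+\sqrt{l\kappa}+\frac{lD}M\log n\log(2\kappa)\Big)\Big). \tag{3}$$

The theorem is stated in exact arithmetic. The end of Section 5.1 explains why words of logarithmic length suffice.

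**Corollary 4** *If the components are globally $L$-smooth, then $\widetilde O(\kappa k^*(1+\sigma/\varepsilon))$ words suffice for $\widetilde O(l+\sqrt{l\kappa})$ expected visits.*

**Remark 5** *The rate in Corollary 4 is the optimal rate for smooth strongly convex finite sums with unlimited space (Woodworth and Srebro, 2016). Without any bound on $\bar L$ or $\sigma$, Theorem 3 adds only $\widetilde O(n/M)$ passes to the whole run. Up to logarithms, this is the cost of scanning a single full gradient $M$ coordinates at a time.*

## 4. Lower Bound for Space-Bounded Algorithms

We say that an algorithm *solves a class in $T$ visits* if, on every instance in the class, it makes at most $T$ visits in expectation and outputs a $k$-sparse $x$ with $\mathbb EF(x)\le F(x^*)+\varepsilon$. In this section, $k$ is arbitrary.

**Theorem 6** *There is an absolute constant $c>0$ with the following property. Let $l\ge2$, $k\ge k^*\ge1$, $S\ge1$ and $\varepsilon>0$, and let $n$ be a multiple of $k^*$.*

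*(a) Let $\kappa\ge2$ and $\rho\ge1$, and let $n$ exceed a fixed polynomial in $l,k,\kappa,\rho,\omega$. Consider the instances with $1$-strongly convex, $\kappa$-smooth components, $\sigma\le\rho\varepsilon$ and $F(0)-F_{\inf}\le(\rho+100)\varepsilon$. If an $S$-bit algorithm solves this class in $T$ visits, then*
$$T\ge c\,l\Big(1+\frac{\kappa k^*\rho}S\Big).$$

*(b) Let $n\ge k^{3/2}/c$. Consider the instances $f_i(x)=\frac12\|x\|^2-\langle\xi_i,x\rangle$ with $F(0)-F_{\inf}\le n\varepsilon$. If an $S$-bit algorithm solves this class in $T$ visits, then*
$$T\ge c\,l\Big(1+\frac{nk^*}{kS}\Big).$$

**Remark 7** *Take the class in (a) with $\kappa\le l$, and let $k$ and $S$ exceed $\kappa k^*$ by suitable logarithmic factors. Theorems 3 and 6 give*
$$T=\widetilde\Theta\big(l+l\kappa k^*\rho/S\big).$$
*Thus the optimal worst-case error decreases geometrically until it is about $\kappa k^*\sigma/S$. After that, it decreases only inversely with the number of passes. Part (b) shows that the branch $D=n$ is also tight when $\kappa$ is constant and $k=\widetilde O(k^*)$.*

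## 5. Proofs to Theorems 3 and 6

In this section, we first prove Theorem 3, and then Theorem 6.

### 5.1 SkVR

We first give a one-step inequality (Lemma 9). Then we bound the error that it leaves on each coordinate (Lemmas 10 and 11). Finally, we sum over a stage.

A stage activates at most $3m+Rb\le6m$ coordinates, and $w'$ adds at most $m$ more. Thus every iterate is $k$-sparse. Every stage output has value at most $F(0)$.

Fix a stage and condition on $w_0$. Until the proof of Theorem 3, we analyze the *ideal stage*, in which any sketch estimate that violates its guarantee is replaced by the true value.

Let $u=(w_0+x^*)/2$. Applying RSC at $u$ towards both endpoints gives
$$F(u)+\frac\mu2\|u-w_0\|^2\le\frac{F(w_0)+F(x^*)}2. \tag{4}$$
In particular, $\|u-w_0\|^2\le2\Delta/\mu$. Hence $u_A$ is always feasible in step 6.

For an inner step, let $V=F(w)-F(x)-\langle\nabla F(x),w-x\rangle\ge0$.

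**Lemma 8** *Conditionally on the past, $\mathbb E\|d\|_{(s)}^2\le2LV$.*

**Proof** The convex function $\phi=f_i-\langle\nabla f_i(x),\cdot\rangle$ is minimized at $x$, and $\nabla\phi(w)=-d$. Take a gradient step of size $1/L$ from $w$ on the $s$ largest entries of $d$. RSS gives
$$\phi(x)\le\phi(w)-\|d\|_{(s)}^2/(2L).$$
Averaging over $i$ proves the claim. ■

With $A$ taken after the coin tosses of the step, define
$$\eta_j=|d_j|\,\mathbf 1\{j\notin A\}+|g_j|\,\mathbf 1\{j\notin K\}+\Lambda_e\mathbf 1\{j\in A\setminus K\}. \tag{5}$$
Note that $\eta_j=0$ on $\operatorname{supp}(w_0)$.

**Lemma 9** *Conditionally on the past, every inner step satisfies*
$$\begin{aligned}\mathbb EF(y)-F(u)\le{}&(1-\theta)(F(w)-F(u))-\frac V4\\&+\frac{\theta\gamma}2\big(\|z-u\|^2-\mathbb E\|z^+-u\|^2\big)+\theta\sum_j|u_j|\,\mathbb E\eta_j.\end{aligned} \tag{6}$$

**Proof** Let $v=d+g$, so that $\mathbb Ev=\nabla F(x)$. Both $z$ and $z^+$ are supported in $A$. Comparing $z^+$ with $u_A$ in the strongly convex problem of step 6 gives
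$$\begin{aligned}&\langle d+g_K,z^+-u_A\rangle+\Lambda_e\|z^+_{A\setminus K}\|_1+\frac\gamma2\|z^+-z\|^2\\&\qquad\le\Lambda_e\|u_{A\setminus K}\|_1+\frac\gamma2\big(\|z-u\|^2-\|z^+-u\|^2\big).\end{aligned}$$
We also have
$$\langle v,z^+-u\rangle=\langle d+g_K,z^+-u_A\rangle+\langle g_{A\setminus K},z^+\rangle-\langle d,u_{A^c}\rangle-\langle g,u_{K^c}\rangle.$$
For $j\notin J_e$, step 3 ensures $|g_j|\le|a_j|\le\Lambda_e$. So the $\ell_1$ penalty dominates $\langle g_{A\setminus K},z^+\rangle$, and
$$\langle v,z^+-u\rangle+\frac\gamma2\|z^+-z\|^2\le\frac\gamma2\big(\|z-u\|^2-\|z^+-u\|^2\big)+\sum_j|u_j|\eta_j. \tag{7}$$

The vector $y-x=\theta(z^+-z)$ is $s$-sparse. RSS and Young's inequality give
$$F(y)\le F(x)+\theta\langle v,z^+-z\rangle+\frac{\theta\gamma}2\|z^+-z\|^2+\frac{\|d-\mathbb Ed\|_{(s)}^2}{32L}.$$
By Lemma 8, $\mathbb E\|d-\mathbb Ed\|_{(s)}^2\le4\mathbb E\|d\|_{(s)}^2\le8LV$. So the last term has expectation at most $V/4$.

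Finally, $\theta(u-z)=\theta(u-x)+(1-\theta)(w-x)$. By convexity,
$$F(x)+\theta\langle\nabla F(x),u-z\rangle\le\theta F(u)+(1-\theta)(F(w)-V).$$
Write $z^+-z=(z^+-u)+(u-z)$, apply (7), take expectations, and use $\theta\le1/2$. ■

For epoch $e$, put
$$G_e=\|g\|_{(m)},\qquad\Gamma_e^2=R\big(\lambda^2+G_e^2/m\big).$$
Since $\|g\|^2/n\le G_e^2/m$, step 1 gives
$$\lambda^2+\frac{\|g\|^2}{64n}\le\lambda_e^2\le\lambda^2+\frac{G_e^2}{16m},\qquad\zeta\le\Gamma_e. \tag{8}$$

**Lemma 10** *Condition on the start of epoch $e$. Fix $j$ and let $\pi_e=\mathbb P(j\in J_e)$. Then*
$$\mathbb E\Lambda_e^2\le11\Gamma_e^2,\qquad|g_j|(1-\pi_e)\le\Gamma_e\sqrt{32(\pi_e+1/R)}.$$

**Proof** We drop the subscript $e$. For $t\ge\Gamma$, let $C_t$ count the indices $j'$ with $|a_{j'}|>t$. An index outside the $m$ largest entries of $g$ has $|a_{j'}|\le G\sqrt{R/m}\le\Gamma$, so it is never counted. Any other index is counted with probability at most $g_{j'}^2/t^2$. Hence
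$$\mathbb EC_t\le\frac{G^2}{t^2}\le\frac{b\Gamma^2}{2t^2}. \tag{9}$$
Let $\tau$ be the $(b+1)$-th largest magnitude in $a$. By pairwise independence,
$$\mathbb P(\tau>t)\le\frac{\mathbb E\,C_t(C_t-1)}{b(b+1)}\le\frac{\Gamma^4}{4t^4}.$$
Integration gives $\mathbb E\tau^2\le\frac54\Gamma^2$. Since $\Lambda\le\tau+2\zeta$, the first claim follows.

Let $\alpha=\min\{|g_j|,4\Gamma\}$. Since $|g_j|\mathbf 1\{j\notin J\}\le\Lambda$ and $\mathbb E\Lambda\le4\Gamma$, we have $|g_j|(1-\pi)\le\alpha$.

Suppose that $h(j)\le R\alpha^2/(16\Gamma^2)$. Then $|a_j|\ge4\Gamma$. By (8), any index $j'$ whose estimate is at least as large in magnitude has $|a_{j'}|\ge2\Gamma$. By (9) and pairwise independence, the expected number of such other indices, given $h(j)$, is at most $b/2$. So $j$ is selected with conditional probability at least $1/2$. Therefore
$$\pi\ge\frac12\Big(\frac{\alpha^2}{16\Gamma^2}-\frac1R\Big),$$
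which proves the second claim. ■

Let $\bar V$ and $\bar\eta_j$ be the expectations of $V$ and $\eta_j$, averaged over the $N$ inner steps. Put
$$\bar G^2=\frac1R\sum_{e<R}\mathbb EG_e^2,\qquad\Phi^2=\lambda^2+\bar G^2/m.$$
The next lemma is the main step. A coordinate can enter $A$ only once, so its chances of entering sum to at most one.

**Lemma 11** *For every $j$, we have $\bar\eta_j\le\sqrt{6L\bar V/m}+12\Phi$.*

**Proof** We bound the three terms of (5) in turn.

*First term.* Index the inner steps by $t$. Let $\chi_t$ indicate that $j$ has had no head up to and including step $t$, and let $q_t=\min\{1,mp_{tj}/N\}$. Since $p_{tj}(1-q_t)\le Nq_t/m$,
$$\mathbb E\sum_tp_{tj}\chi_t\le\frac Nm\,\mathbb E\sum_tq_t\chi_{t-1}\le\frac Nm.$$
The head probabilities of one step sum to at most $m/N$. So the total number $H$ of heads satisfies $\mathbb E\exp(H)\le\exp(2m)$, and $\mathbb P(H>3m)\le\exp(-m)\le1/m$.

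If $H\le3m$, then $j\notin A$ implies $\chi_t=1$. Using $p_{tj}\le1$ otherwise, we obtain
$$\frac1N\,\mathbb E\sum_tp_{tj}\mathbf 1\{j\notin A\}\le\frac2m.$$
Every entry satisfies $d_j^2\le\|d\|_{(m)}^2(p_j+1/m)$. By Cauchy–Schwarz and Lemma 8, the first term contributes at most $\sqrt{2L\bar V}\sqrt{3/m}$.

*Second term.* Let $I_e$ indicate that $j\notin A$ at the start of epoch $e$. Then
$$\sum_e\mathbb E[I_e\pi_e]\le1,\qquad\sum_e\mathbb E\Gamma_e^2=R^2\Phi^2.$$
By Lemma 10 and Cauchy–Schwarz, the second term contributes at most
$$\frac1R\sum_e\mathbb E\Big[I_e\Gamma_e\sqrt{32(\pi_e+1/R)}\Big]\le8\Phi.$$

*Third term.* The event $j\in A\setminus K$ occurs in at most one epoch. So this term contributes at most $\frac1R(\sum_e\mathbb E\Lambda_e^2)^{1/2}\le4\Phi$. ■

Based on these lemmas, we prove Theorem 3.

**Proof of Theorem 3** *One stage.* Let $\varphi_e=\mathbb EF(w_e)-F(u)$. Average (6) within each epoch, use convexity of $F$, and sum over the epochs. Since $\theta R=1$ and $\theta\gamma/(2l)\le\mu/4$,
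$$\frac1R\sum_{e<R}\varphi_e+\varphi_R\le\varphi_0-\frac{R\bar V}4+\frac\mu4\|u-w_0\|^2+\sum_j|u_j|\bar\eta_j.$$
At most $k^*$ indices contribute to the last sum, and $u_j=(u-w_0)_j$ on them. Lemma 11 and $k^*/\mu\le m/(2304L)$ give
$$\begin{aligned}\sum_j|u_j|\bar\eta_j&\le\frac\mu4\|u-w_0\|^2+\frac{k^*}\mu\Big(\frac{12L\bar V}m+288\Phi^2\Big)\\&\le\frac\mu4\|u-w_0\|^2+\frac{\bar V}{192}+\frac{\bar G^2+m\lambda^2}{8L}.\end{aligned}$$
Together with (4), this yields
$$\frac1R\sum_{e<R}\mathbb EF(w_e)+\mathbb EF(w_R)\le\frac32F(w_0)+\frac12F(x^*)+\frac{\bar G^2+m\lambda^2}{8L}. \tag{10}$$

Step 5 cancels the term $\bar G^2$. Indeed, $\|g_J\|\ge G_e-2\sqrt m\lambda_e$, so (8) gives $\|g_J\|^2\ge G_e^2/4-4m\lambda^2$. By RSS,
$$F(w')\le F(w_e)-\frac{G_e^2}{8L}+\frac{2m\lambda^2}L\qquad\text{for }e=e^\circ.$$
The index $e^\circ$ is independent of the snapshots. The output $w^+$ satisfies $2F(w^+)\le F(w')+F(w_R)$. Hence
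$$\mathbb EF(w^+)-F(x^*)\le\frac34\big(F(w_0)-F(x^*)\big)+\frac{\varepsilon_r}{16}. \tag{11}$$

*Sketch failures.* A stage uses $O(nR)$ sketches, and each is drawn after its input vector is determined. Choose their failure probabilities to sum to at most $\varepsilon/(16n\Delta)$. Since $R\le n$, this gives the stated space bound.

The actual and ideal stages agree unless a sketch fails. Both outputs have values in $[F_{\inf},F(0)]$, so failures add at most $\varepsilon_r/16$ to (11). By induction, the expected error after $r$ stages is at most $\varepsilon_r$. Finally, $\varepsilon_Q\le\varepsilon$.

*Number of visits.* Let $\Psi=\frac1R\sum_{e<R}\mathbb EF(w_e)-F_{\inf}$. RSS gives $\bar G^2\le2L\Psi$, so (10) implies
$$\frac34\Psi\le\frac32\big(F(w_0)-F_{\inf}\big)+\frac\sigma2+\varepsilon_r.$$
Averaging over $w_0$ gives $\mathbb E\Psi=O(\sigma+\varepsilon_r)$. We have $\|\nabla F(w)\|^2\le2\bar L(F(w)-F_{\inf})$ and $\varepsilon_r\ge\varepsilon$. So (8) gives
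$$\frac1R\sum_{e<R}\mathbb E\frac{\|\nabla F(w_e)\|^2}{\lambda_e^2}\le\min\Big\{64n,\frac{2\bar L\,\mathbb E\Psi}{\lambda^2}\Big\}=O(D).$$

In step 3, $\mathbb E_h\|a\|^2\le(1+\ln R)\|g\|^2$ and $\zeta^2=R\lambda_e^2$. By Lemma 2, all $R$ searches together take
$$O\big(R+(D/M)\log n\log(2\kappa)\big)$$
expected passes. The same bound covers step 5, because $e^\circ$ is uniform.

All other steps take $O(Rl)$ visits. A stage never takes more than $O(nR)$ passes, so failures add only $O(R)$ expected passes. Since $Rl=O(l+\sqrt{l\kappa})$, summing over the stages gives (3). ■

**Word length.** Rescale so that $L=\varepsilon=1$, and let $H_0\ge2$ bound all $|f_i(0)|$ and $\|\nabla f_i(0)\|$. Applying RSC at the midpoint of zero and a stage output bounds the norm of that output by $\sqrt{8\Delta/\mu}$. The box constraint and the proof of Lemma 8 then bound all stored numbers by a polynomial in $n,l,\Delta,H_0$.

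Round these numbers to multiples of $\beta$. The sketch counters and $g_K$ are sums of polynomially many terms, so their errors are at most $\beta$ times a polynomial. The same bound holds for the additive changes in (6), the averaging step, and the final comparison. The proof only sums these changes. Hence an inverse polynomial $\beta$ affects only constants, and $O(\log(nl\Delta H_0))$ bits per word suffice.

### 5.2 Lower Bound

We build on the gap-$\ell_\infty$ argument of Bar-Yossef et al. (2004) and the symmetrization method of Phillips et al. (2012). To gain the factor $\kappa$, we give the useful coordinates low curvature and hide this curvature from gradient queries. The hiding function plays a role similar to the wall function of Bubeck et al. (2019).

**The instances.** Set
$$B=\Big\lceil20\sqrt{n/(\kappa k^*\rho)}\Big\rceil\ \text{ in (a)},\qquad B=\Big\lceil20\sqrt{k/k^*}\Big\rceil\ \text{ in (b)}.$$
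The rescaling $f(x)\mapsto t^2f(x/t)$ lets us assume $\varepsilon=k^*B^2/400$. In both parts, $\varepsilon\ge k$.

Split the coordinates into $k^*$ equal blocks. Independently, each block is empty with probability $1/2$ and otherwise contains one uniformly placed *spike*. Let $Z$ be the set of spikes.

For $j\in Z$, set $(X_j,Y_j)=(B,0)$. For every other $j$, independently draw one of the $2B$ edges of the path
$$(0,0),(1,0),(1,1),(2,1),\dots,(B,B)$$
uniformly. Call this edge the *label* of $j$, and let $(X_j,Y_j)$ be a uniform endpoint of it. Thus $\xi=X-Y$ equals $B$ on $Z$ and lies in $\{0,1\}$ elsewhere.

Draw $i^*$ uniformly from $\{1,\dots,l\}$. Draw vectors $P_1,\dots,P_l$ with independent entries uniform on $\{1,\dots,200nl^2B\}$. With cyclic indices, define
$$\xi_i=P_i-P_{i+1}+lX\,\mathbf 1\{i=i^*\}-lY\,\mathbf 1\{i=i^*+1\},$$
$$f_i(x)=W_Z(x)+\tfrac12\|x\|^2-\langle\xi_i,x\rangle.$$
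The vectors $\xi_i$ average to $\xi$. In (b), set $W_Z=0$. In (a), set $L'=\kappa-1$ and
$$W_Z(x)=\max\Big\{\langle x,y\rangle-\frac{\|y\|^2}{2L'}:\ \|y\|^2\le n+k^*B^2,\ \ |y_j|\le\frac B2\ \ (j\in Z)\Big\}. \tag{12}$$
This function is convex and $L'$-smooth, and its gradient is the maximizer.

**Lemma 12** *These instances belong to the classes in Theorem 6. Every $k$-sparse $x$ satisfies*
$$F(x)-F(x^*)\ge\frac{B^2}8\,|Z\setminus\operatorname{supp}(x)|-\frac k2. \tag{13}$$

**Proof** In (a), put $\psi=\frac{B^2}8(1+1/L')$. Evaluate $F$ at $\frac B2\mathbf 1_Z$ and drop the ball constraint in (12). Since $L'\ge1$, this gives $F(x^*)\le-|Z|\psi$.

For any $x$, use the following feasible $y$ in (12). It equals $B/2$ on $Z\cap\operatorname{supp}(x)$, equals $\xi$ on the rest of $\operatorname{supp}(x)$, and is zero elsewhere. Minimizing each remaining scalar quadratic gives
$$F(x)\ge-|Z\cap\operatorname{supp}(x)|\,\psi-\frac{\|x\|_0}{2L'}.$$
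These two bounds imply (13). They also give $\sigma\le n/\kappa\le\rho\varepsilon$ and
$$F(0)-F_{\inf}\le n/\kappa+k^*B^2/4\le(\rho+100)\varepsilon.$$

In (b), the minimum of $F$ on a support $I$ is $-\|\xi_I\|^2/2$. This gives (13) and $F(0)-F_{\inf}\le n/2+200\varepsilon\le n\varepsilon$. ■

Say that an evaluation at $x$ *touches* $j$ if $|\nabla_jW_Z(x)|>B/2$, and that the output touches its support. We use two facts.

- One evaluation touches at most $4(n/B^2+k^*)$ coordinates, by the ball constraint. In (b), it touches none.
- If $x$ does not touch $j$, then $W_Z$ and $W_{Z\cup\{j\}}$ have the same value and gradient at $x$, because the maximizer remains feasible.

**The protocol.** Fix an algorithm that solves the class in $T$ visits. For each fixed $Z$, define a two-party protocol $\mathcal P_Z$ as follows.

Alice holds $X$ and Bob holds $Y$. The function $W_Z$, the index $i^*$, the vectors $P_i$ and the read-only random string are public. Bob runs the algorithm. For a visit to $i^*$, he sends the state to Alice, who performs the visit and returns the new state. Bob aborts rather than exceed $100T$ visits in total or $100T/l$ visits to $i^*$.

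The transcript $\Pi$ has at most $2^{C}$ values, where
$$C=(2S+1)\lfloor100T/l\rfloor. \tag{14}$$
A run touches at most $N_0$ coordinates, where
$$N_0=k+400T\omega(n/B^2+k^*)\ \text{ in (a)},\qquad N_0=k\ \text{ in (b)}.$$

**Lemma 13** *The expected number of spikes in the support of the protocol's output is at least $0.4k^*$.*

**Proof** Without aborts, (13) shows that at most $16\varepsilon/B^2=k^*/25$ spikes are missed in expectation. The total visit limit is exceeded with probability at most $0.01$.

For the other limit, consider the reference instance with linear terms
$$\xi_i^\circ=P_i-P_{i+1}+l\xi\,\mathbf 1\{i=1\}.$$
It belongs to the class and is independent of $i^*$. On this instance, the limit on visits to $i^*$ is exceeded with probability at most $0.01$.

Given $X,Y,i^*$, the differences $\xi_i-\xi_i^\circ$ sum to zero, and their partial sums have entries of magnitude at most $2lB$. So they can be absorbed by integer shifts of the $P_i$ of that size. The two instance distributions therefore differ in total variation by at most
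$$nl\cdot\frac{2lB}{200nl^2B}=0.01.$$
Thus the protocol aborts with probability at most $0.03$. It finds at least $(0.5-0.04-0.03)k^*$ spikes in expectation. ■

We need three standard facts about the Hellinger distance, defined by $\mathsf h^2(p,p')=1-\sum\sqrt{pp'}$ (Bar-Yossef et al., 2004).

- It is a metric, and total variation is at most $\sqrt2\,\mathsf h$.
- If a uniform bit selects the law $p$ or $p'$ of $\Pi$, its mutual information with $\Pi$ is at least $\mathsf h^2(p,p')$ bits.
- If $\Pi_{xy}$ is the transcript law of a private-coin protocol on input $(x,y)$, then both $\mathsf h^2(\Pi_{xy},\Pi_{x'y})$ and $\mathsf h^2(\Pi_{x'y},\Pi_{x'y'})$ are at most $2\mathsf h^2(\Pi_{xy},\Pi_{x'y'})$.

**Lemma 14** *Fix $Z$. For $j\notin Z$, let $\pi(Z,j)$ be the probability that $\mathcal P_Z$ touches $j$ when $(X_j,Y_j)$ is replaced by $(B,0)$. Then*
$$\sum_{j\notin Z}\pi(Z,j)\le8BN_0+8B\sqrt{nC}.$$

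**Proof** Condition on the public randomness and on all labels except that of $j$. In each other coordinate, at most one party's input is now random. Treating these inputs as private coins makes $\mathcal P_Z$ a private-coin protocol with input $(X_j,Y_j)$. Let $\mathsf h_j=\mathsf h(\Pi_{00},\Pi_{BB})$.

By the triangle inequality and Cauchy–Schwarz, the average squared Hellinger distance across an edge of the path is at least $\mathsf h_j^2/(4B^2)$. Hence
$$I\big(\Pi;(X_j,Y_j)\mid\text{labels, public randomness}\big)\ge\frac{\mathbb E\mathsf h_j^2}{4B^2}.$$
The coordinates are conditionally independent, so these informations sum to at most $C$. Therefore
$$\sum_{j\notin Z}\mathbb E\mathsf h_j\le2B\sqrt{nC}. \tag{15}$$

Given the transcript and $X_j$, the law of Alice's private coins does not depend on $Y_j$. So her probabilities of touching $j$ on $(B,0)$ and on $(B,B)$ differ by at most the total variation between $\Pi_{B0}$ and $\Pi_{BB}$. This is at most $2\mathsf h_j$. The same argument applies to Bob, with $(0,0)$ in place of $(B,B)$. Thus
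$$\pi(Z,j)\le\mathbb P\big(j\text{ touched}\mid(B,B)\big)+\mathbb P\big(j\text{ touched}\mid(0,0)\big)+4\,\mathbb E\mathsf h_j.$$
Under the original distribution, each of the two conditioning events has probability $1/(4B)$. So the first two terms sum over $j$ to at most $8BN_0$. Now apply (15). ■

**Proof of Theorem 6** Let $j$ lie in an empty block of $Z$. On an input with $(X_j,Y_j)=(B,0)$, the protocols $\mathcal P_Z$ and $\mathcal P_{Z\cup\{j\}}$ agree until $\mathcal P_Z$ touches $j$. Hence the latter outputs the spike $j$ with probability at most $\pi(Z,j)$.

The pattern $Z\cup\{j\}$ has $k^*/n$ times the probability of $Z$. Summing over patterns and applying Lemmas 13 and 14 gives
$$0.4k^*\le\frac{k^*}n\big(8BN_0+8B\sqrt{nC}\big). \tag{16}$$

In (a), we may assume $T\le2l\kappa k^*\rho$, since otherwise the claim holds. Then $N_0$ is bounded by a polynomial in $l,k,\kappa,\rho,\omega$, while $B=O(\sqrt n)$. In (b), $BN_0=O(k^{3/2})$. In both parts, the hypothesis on $n$ ensures $8BN_0/n\le0.2$. So (16) gives
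$$C\ge\frac n{1600B^2}.$$
By (14), this forces both $T\ge l/100$ and $ST=\Omega(ln/B^2)$. Finally, $n/B^2=\Omega(\kappa k^*\rho)$ in (a), and $n/B^2=\Omega(nk^*/k)$ in (b). ■

## 6. Conclusion

In this paper, we studied the space needed for cardinality-constrained finite sums. **1)** We proposed SkVR, which attains the accelerated variance reduced rate without storing a dense vector and pays only an additive cost when space is short. **2)** We proved that this cost is necessary, which determines the trade-off for smooth components with $\kappa\le l$ up to logarithmic factors.

Three questions remain. SkVR is sequential, and we have not analyzed a lock-free version. Its sparsity has one logarithmic factor more than that of Axiotis and Sviridenko (2022). Our lower bound also does not address the term $\sqrt{l\kappa}$, which matters only when $\kappa>l$.
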